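# The Price of Admission: Error Bounds for Randomized SpaceSaving in Skewed Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

SpaceR and the Randomized Admission Policy (RAP) modify the SpaceSaving algorithm by tossing a coin before admitting an untracked element. Both perform well in experiments, but characterizing their error has remained open. We analyze both algorithms with $B$ slots, under standard tie-breaking rules.

First, we determine their worst-case expected error on sufficiently long streams. For stream length $N$ and admission probability $p$, it is $\Theta\big(\frac NB\min\{\sqrt B,1/\sqrt p\}\big)$ for SpaceR. For RAP, the same formula holds with $p=B/N$.

Second, we consider i.i.d. streams whose tail carries a constant fraction of the probability, with $B$ at least a large constant. On every such distribution, RAP matches the weighted error of exactly counting the $B/4$ elements named by a perfect heavy-hitter oracle, up to a constant factor and an additive $O(\log N)$. With a suitable $p$, SpaceR is within a constant factor on long streams. On i.i.d. Zipfian streams with exponent 1 over $n$ elements, this includes the proposed choice $p=\Theta(1/B)$ whenever $\log n\le B\le\sqrt n$. That choice can fail for smaller tables and for lower skew.

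## 1 Introduction

A frequency estimation algorithm reads a stream of $N$ elements from $[n]$ and must then estimate the number of occurrences $f_x$ of any element $x$. Its memory holds only $B\ll n$ counters. The classical SpaceSaving algorithm [10] guarantees error $N/B$ on every stream. On data with a long tail, however, it spends most of its counters on rare elements.

Learning-augmented algorithms avoid this waste by asking an oracle for the most frequent elements in advance [1, 8]. Schmierer and Bercea [11] recently questioned whether the oracle is worth its cost. They showed that on Zipfian data, the best learned bound is already attained by counting the predicted elements and answering zero for all others. They call this the *Trivial Alternative*. They also proposed *SpaceR*, a version of SpaceSaving that admits an untracked element only with probability $p$. In their experiments, SpaceR is as accurate as a perfect oracle, although it uses one pass and no predictions.

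**Randomized admission.** Schmierer and Bercea leave two questions open: what error do randomized admission policies guarantee, and what happens at lower skew? The first question also applies to the earlier algorithm RAP of Ben Basat et al. [2], whose admission probability decreases as the counters grow. The known bounds on arbitrary streams control overestimates. They do not control how many occurrences an element loses by being repeatedly rejected, admitted and evicted. The difficulty is that admitting an element changes the table that later decides whether to evict it.

**Our contributions.** We answer both questions for the unmodified algorithms, with ties broken as in Section 2.

- We bound the expected error of every nonincreasing admission policy on every stream (Theorem 4.1). On sufficiently long streams, this gives the worst-case error of SpaceR and RAP up to a constant factor (Theorem 4.2).
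- We prove that randomized admission replaces the oracle, up to constant factors and an additive term, on i.i.d. streams with constant tail mass (Theorem 5.1). RAP does so without any tuning. SpaceR does so for an explicit range of $p$.
- We derive the consequences for i.i.d. Zipfian streams of every exponent $\alpha\in(0,1]$ (Corollary 6.1). For example, RAP finds the top $j$ elements with probability $0.99$ using $O(j^{1+\varepsilon})$ slots, for any fixed $\varepsilon>0$ and large $n$. The previous bounds grow with $n$, polynomially when $\alpha<1$.

**Paper outline.** Section 2 fixes the model and Section 3 reviews related work. Section 4 treats arbitrary streams, Section 5 treats i.i.d. streams, and Section 6 specializes to Zipfian data. The proofs of the main results are in the appendices.

## 2 Preliminaries

**Estimation error.** We write $\hat f_x$ for the estimate of $f_x$. Besides the error $|\hat f_x-f_x|$ of one element, we use the measure of [1, 8, 11]:
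$$\textit{Weighted Error}=\frac1N\sum_{x\in[n]}f_x\,|\hat f_x-f_x| .$$
The stream never depends on the coins of the algorithm.

**Admission policies.** The table has $B\ge2$ *slots*. Each slot has a counter, initially zero, and room for one element. We write $\mu_t$ for the minimum counter after step $t$, and $\mu=\mu_N$. A *policy* is a nonincreasing function $p:\{0,1,\dots\}\to(0,1]$.

Suppose $x$ arrives at step $t$. If $x$ is tracked, the arrival is a *hit* and its counter is incremented. Otherwise it is a *miss*. With probability $p(\mu_{t-1})$, a miss is *admitted*: $x$ takes over a slot with minimum counter, evicts its occupant, and increments that counter. Otherwise it is *rejected*. The estimate $\hat f_x$ is the counter of $x$, or zero if $x$ is untracked. We study three policies:

- SpaceSaving [10]: $p(m)=1$.
- SpaceR [11]: $p(m)=p$, where $p=\Theta(1/B)$ is the proposed choice.
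- RAP [2]: $p(m)=1/(m+1)$.

**Phases and ties.** *Phase $m$* consists of the steps $t$ with $\mu_{t-1}=m$. We assume that ties between minimum counters are broken by an order on the slots that is fixed when the phase begins. This covers choosing the lowest index, the least or most recently updated slot, or a uniformly random slot.

**I.i.d. streams.** In an i.i.d. stream, each arrival equals $x$ with probability $q_x$, where $q_1\ge q_2\ge\cdots$. The algorithm knows neither the probabilities nor the ranking. In this setting we take $B$ to be a multiple of 4. The distribution has *tail mass $\tau$* if $\sum_{x>2B}q_x\ge\tau$. It is *Zipfian with exponent $\alpha$* if $q_x\propto x^{-\alpha}$.

**The oracle benchmark.** Give the Trivial Alternative the $B/4$ most probable elements. Its expected weighted error is $\frac1N\sum_{x>B/4}\mathbb E f_x^2$, which is at least
$$\mathrm{TA}:=N\sum_{x>B/4}q_x^2 .$$

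## 3 Related work

SpaceSaving is due to Metwally et al. [10], and Berinde et al. [3] bounded its error by the tail of the frequency vector. Our bookkeeping in Lemma A.1 adapts their arguments.

Sampling an element before counting it goes back to Sample and Hold [7]. Variants with other eviction rules find $\ell_p$ heavy hitters [4, 9]. For stochastic streams, Demaine et al. [6] give a counter algorithm that works in rounds and detects probabilities of about $1/\sqrt{BN}$, up to a logarithmic factor. These analyses do not apply to the replacement rule of SpaceSaving.

**Randomized admission.** For RAP on arbitrary streams, Ben Basat et al. [2] prove $\hat f_x\le f_x+\mu$ and $\mathbb E\hat f_x\le f_x$. They also study how many counters a randomized admission policy needs to identify a fixed number of top elements in an i.i.d. Zipfian stream. Their bounds are $O(n^{(1-\alpha)/(1+\alpha)})$ for $\alpha<1$ and $O(\sqrt{\log n})$ for $\alpha=1$. The evidence for SpaceR in [11] is experimental.

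**The learned approach.** Hsu et al. [8] introduced heavy-hitter oracles for frequency estimation. Aamand et al. [1] improved the bounds with and without predictions by thresholding CountSketch [5]. Their algorithm is called CountSketch++ in [11], where its analysis is tightened. Table 1 compares these bounds with ours.

**Table 1.** Expected weighted error on long streams for $\log n\le B\le\sqrt n$. The first two Zipfian bounds hold in any order; the others are for i.i.d. streams.

| Algorithm | Zipfian, $\alpha=1$ | Worst stream | Predictions? | Reference |
|---|---|---|---|---|
| CountSketch++ | $O\big(\frac{N\log B}{B\log^2n}\big)$ | | No | [1, 11] |
| Trivial Alternative | $O\big(\frac{N}{B\log^2n}\big)$ | | Yes | [11] |
| SpaceSaving | $\Omega\big(\frac{N}{B\log n}\big)$ | $\Theta\big(\frac NB\big)$ | No | Cor. 6.1, [10] |
| SpaceR, $p=\Theta(1/B)$ | $O\big(\frac{N}{B\log^2n}\big)$ | $\Theta\big(\frac N{\sqrt B}\big)$ | No | Cor. 6.1, Thm. 4.2 |
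| SpaceR, $p=1/\log n$ | $O\big(\frac{N}{B\log^2n}\big)$ | $\Theta\big(\frac{N\sqrt{\log n}}B\big)$ | No | Cor. 6.1, Thm. 4.2 |
| RAP | $O\big(\frac{N}{B\log^2n}\big)$ | $\Theta\big(\frac N{\sqrt B}\big)$ | No | Cor. 6.1, Thm. 4.2 |

## 4 Randomized admission on arbitrary streams

An element can be evicted about $\mu$ times, and each readmission costs it about $1/p$ occurrences. This suggests an error of $\mu/p$. Our first result replaces this by $\mu/\sqrt p$, plus the cost of one admission.

**Theorem 4.1.** *For every policy, every stream of length $N$ and every element $x$,*
$$\mathbb E|\hat f_x-f_x|\le\mathbb E\Big[\mu+\frac2{p(\mu)}\Big]+\min\Big\{2\,\mathbb E\Big[\frac{\mu+1}{\sqrt{p(\mu)}}\Big],\;4\sqrt{N\,\mathbb E\mu}\Big\}.$$

The proof is in Appendix A. Its main step is a coupling: an admitted element cannot be evicted before the current phase would have ended in its absence. Since $\mu\le N/B$, the theorem gives a worst-case bound, and this bound is tight.

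**Theorem 4.2.** *Consider SpaceR or RAP, with $n\ge N\ge40B\ln(4B)/p(0)$. Let $p_*=p$ for SpaceR and $p_*=B/N$ for RAP. The maximum of $\mathbb E[\textit{Weighted Error}]$ over all streams of length $N$ is*
$$\Theta\Big(\frac NB\cdot\min\Big\{\sqrt B,\frac1{\sqrt{p_*}}\Big\}\Big).$$
*The same holds for the maximum of $\mathbb E|\hat f_x-f_x|$ over all such streams and all $x$.*

The proof is in Appendix B. The hard stream fills all but one slot with large counts, so that every newcomer competes for the last slot.

On streams with a flat tail, randomized admission can help in every order.

**Corollary 4.3.** *Order the frequencies as $f_1\ge f_2\ge\cdots$ and let $\Delta^2=\frac1B\sum_{i>B/2}f_i^2$. On every stream, RAP satisfies $\mathbb E|\hat f_x-f_x|=O(1+\Delta^{3/2})$ for every $x$. The exponent $3/2$ cannot be reduced.*

For example, suppose $N\ge B$ and all but $B/2$ elements occur $O(1)$ times. Then RAP has expected error $O((N/B)^{3/4})$, whereas SpaceSaving can err by about $N/B$.

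## 5 Matching the oracle on i.i.d. streams

On i.i.d. streams, the table retains nearly all elements whose probability is well above a threshold. After $T$ steps, this threshold is
$$\beta_T=q_{B/2}+\frac pB+\frac1{pT}\quad\text{for SpaceR},\qquad \beta_T=q_{B/2}+\frac1{\sqrt{BT}}+\frac1T\quad\text{for RAP}.$$

**Theorem 5.1.** *Fix $\tau>0$ and an integer $r\ge2$. There is a constant $C$ such that the following holds for every distribution with tail mass $\tau$ and every $B\ge C$. For SpaceR, assume also that $p\ge Cq_{B/2}$. Hidden constants depend only on $\tau$ and $r$.*

1. *On an infinite i.i.d. stream, for all $T\ge1$ and $\lambda>0$, consider the elements $x\le B/2$ with $q_x\ge\lambda$. The expected number of them that are untracked at some time $t\ge T$ is $O\big(B(\beta_T/\lambda)^r\big)$.*
2. *On an i.i.d. stream of length $N\ge2$,*
$$\mathbb E[\textit{Weighted Error}]=\begin{cases}O(\mathrm{TA}+\log N)&\text{for RAP},\\[2pt] O\big(\mathrm{TA}+\frac{Np^2}B+\frac1p\log\frac Bp\big)&\text{for SpaceR}.\end{cases}$$

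The proof is in Appendix C. Since $NBq_{B/2}^2\le4\,\mathrm{TA}$, SpaceR is within a constant factor of the oracle on long streams whenever
$$Cq_{B/2}\le p\le Bq_{B/2}.$$
The term $p/B$ in the threshold is necessary.

**Proposition 5.2.** *Run SpaceR with any $p$ on an i.i.d. stream with tail mass $\tau$, and let $S=\{x:q_x\le\tau p/(300B)\}$. At any given time, each $x\in S$ is tracked with probability at most $1/2$. Consequently,*
$$\liminf_{N\to\infty}\frac{\mathbb E[\textit{Weighted Error}]}N\ge\frac12\sum_{x\in S}q_x^2 .$$

## 6 Zipfian streams and the choice of $p$

**Corollary 6.1.** *Consider i.i.d. Zipfian streams with a fixed exponent $\alpha\in(0,1]$. Let $n$ and $B$ exceed suitable constants, with $B\le\sqrt n$.*

1. *Let $\alpha=1$ and $N\ge B^2\log^4n$. RAP, and SpaceR with $p=1/\log n$, have expected weighted error $O(N/(B\log^2n))$. If $B\ge\log n$, so does SpaceR with $p=\Theta(1/B)$.*
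2. *Let $\alpha=1$ and $p\ge1/\log n$. As $N\to\infty$, SpaceR has expected weighted error $\Omega(\min\{B,p\log n\})\cdot\mathrm{TA}$.*
3. *Let $\alpha<1$ and $N\to\infty$. RAP, and SpaceR with $p=(B/n)^{1-\alpha}$, have expected weighted error $O(\mathrm{TA})$. If $B^2=o(n^{1-\alpha})$, then SpaceR with $p=\Theta(1/B)$ has asymptotically at least half the error of always answering zero.*
4. *Fix $\varepsilon>0$. If $B\ge C'j^{1+\varepsilon}$ for a constant $C'=C'(\alpha,\varepsilon)$, then with probability $0.99$, RAP tracks all of the top $j$ elements at all times $t\ge1/(Bq_B^2)$.*

**Proof.** The tail mass is at least $1/3$.

For $\alpha=1$, we have $q_x=\Theta(1/(x\log n))$ and $\mathrm{TA}=\Theta(N/(B\log^2n))$. Item 1 follows by substitution in Theorem 5.1. For item 2, the set $S$ contains all ranks from some $j_0=O(1+B/(p\log n))$ onwards. Hence $\sum_{x\in S}q_x^2=\Omega(1/(j_0\log^2n))$.

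For $\alpha<1$, we have $q_x=\Theta(n^{\alpha-1}x^{-\alpha})$. The first choice of $p$ in item 3 is $\Theta(Bq_{B/2})$, so Theorem 5.1 applies. The second choice gives $S=[n]$.

For item 4, take $T=\lceil1/(Bq_B^2)\rceil$, so that $\beta_T=O(q_B)$, and take $\lambda=q_j$. The expected number of missed elements is $O(B(j/B)^{\alpha r})$. Choose $r$ with $\alpha r\ge1+1/\varepsilon$, and then choose $C'$ large. ∎

**The probability $p$.** For $\alpha=1$, items 1 and 2 locate a threshold for the proposed choice $p=\Theta(1/B)$. It matches the oracle when $B\ge\log n$ and fails to when $1\ll B\ll\log n$. This is consistent with the experiments of [11], which report stable performance down to a budget of $4\log n$.

For $B\ge\log n$, matching the oracle requires $p=O(1/\log n)$. By Theorem 4.2, this forces a worst-case error of $\Omega(N\sqrt{\log n}/B)$. The choice $p=1/\log n$ achieves both bounds, so it is the best trade-off available to SpaceR up to constant factors.

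## 7 Conclusion

On long i.i.d. streams with a heavy tail, one coin toss per miss is as good as a perfect heavy-hitter oracle, up to constant factors in space and error. On arbitrary long streams, the coin costs a factor of $\min\{\sqrt B,1/\sqrt p\}$ over SpaceSaving.

Our constants are large, so the results explain the order of the observed errors but not their exact values. Theorem 5.1 also does not cover distributions with vanishing tail mass, or SpaceR with $p<Cq_{B/2}$. Streams with temporal locality are a natural next case.

## A Upper bounds on arbitrary streams

An arrival is *accepted* if it is a hit or is admitted. Its *value* is the counter that it produces. A *stay* of $x$ begins with an admission and is *completed* when $x$ is evicted. Its *gain* is the number of arrivals of $x$ during the stay, including the first. Let $L_x$ be the number of rejected arrivals of $x$.

We give an admission in phase $m$ the *weight* $1/p(m)$. Conditioned on the past, each miss produces expected weight one. We can therefore count misses by summing weights.

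**Proof intuition.** Long stays are few because their gains add up to at most $\mu$. Short stays have small total weight because they can begin only just before a phase would have ended anyway.

**Lemma A.1.** *The following hold at all times.*

*(a) A completed stay that began in phase $m$ and has gain $g$ ends in phase $m+g$. The completed stays of an element have total gain at most $\mu$.*

*(b) The accepted arrivals with a given value $v\ge1$ belong to distinct elements. There are at most $B$ of them, and exactly $B$ if $v\le\mu$. In particular, a phase contains at most $B$ admissions.*

*(c) Let $m_x$ be the phase in which the current stay of $x$ began, or $m_x=\mu$ if $x$ is untracked. Then $L_x-m_x\le f_x-\hat f_x\le L_x+m_x$.*

**Proof.** The counter of the stay in (a) is $m+g$, and only a minimum counter can be evicted. Hence the accepted arrivals of an element have strictly increasing values, and its completed stays have total gain $G\le m_x$. This proves (a) and the first claim of (b). The rest of (b) holds because each counter passes through each value once. For (c), $f_x-\hat f_x$ equals $L_x+G-m_x$ if $x$ is tracked and $L_x+G$ otherwise. ∎

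**Lemma A.2 (short stays).** *Fix a finite or infinite stream. Condition on any history after which the minimum counter is $m$ and $x$ is untracked. The probability that $x$ begins a stay in the rest of phase $m$, and that this stay is completed with gain at most $g$, is at most $g\,p(m)$.*

**Proof.** Give each step $t$ an independent uniform $\xi_t\in[0,1]$, and admit a miss if $\xi_t\le p(\mu_{t-1})$. From the given history, start a *ghost run* that uses the same $\xi_t$ and the same tie order but skips all arrivals of $x$. Let $e$ be the step that ends phase $m$ in the ghost run, or $e=\infty$ if there is none. Then $e$ is independent of the remaining coins of $x$.

The two runs agree until $x$ is admitted. Suppose this happens in phase $m$, at a step $s<e$. We claim that $x$ is not evicted before step $e$. Given the claim, a completed stay with gain at most $g$ requires that $e<\infty$ and that $s$ is one of the last $g$ arrivals of $x$ before $e$. A union bound over these $g$ coins proves the lemma.

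To prove the claim, let $\Lambda$ be the set of slots with counter $m$ in the ghost run. Let $\mathcal H$ be the set of elements in its other slots. Define $\Lambda'$ and $\mathcal H'$ in the same way for the real run. A slot whose counter is still $m$ has its original occupant. We show that
$$\Lambda'\subseteq\Lambda\qquad\text{and}\qquad x\in\mathcal H'\subseteq\mathcal H\cup\{x\}$$
after every step $t$ with $s\le t<e$. This holds after step $s$, and later arrivals of $x$ change none of these sets. Consider an arrival $y\ne x$ at a step $t<e$.

**Case 1: $\Lambda'\neq\emptyset$.** Both runs are in phase $m$, so no element leaves $\mathcal H$ or $\mathcal H'$. If $y$ joins $\mathcal H'$, then either it occupied a slot of $\Lambda'\subseteq\Lambda$, or $\xi_t\le p(m)$. Either way the ghost run accepts it, so $y\in\mathcal H$ afterwards.

Now suppose the ghost run removes a slot $j\in\Lambda'$ from $\Lambda$. If it does so by a hit, the real run has the same hit. If it does so by an admission, then $y$ is untracked in the ghost run, and by the two inclusions also in the real run. The real run therefore admits $y$ as well. Since $j$ is first in $\Lambda$, it is first in $\Lambda'$, so it also leaves $\Lambda'$.

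**Case 2: $\Lambda'=\emptyset$.** Here $|\mathcal H'|=B$ and $|\mathcal H|\le B-1$. Hence $\mathcal H'=\mathcal H\cup\{x\}$ and $|\Lambda|=1$. The ghost run cannot accept an element outside $\mathcal H$, as that would end its phase. If the real run admitted $y$, then $y\notin\mathcal H$ and, since the policy is nonincreasing, $\xi_t\le p(m)$. The ghost run would then accept $y$, which is impossible. So none of the sets changes. ∎

**Proof of Theorem 4.1.** By Lemma A.1(c), $|\hat f_x-f_x|\le L_x+\mu$. We bound $\mathbb EL_x$ in two ways.

*First bound.* Call a completed stay that began in phase $m$ *short* if its gain is at most $p(m)^{-1/2}$. Apply Lemma A.2 at the first moment of each phase at which $x$ is untracked. The short stays then have expected total weight at most $\mathbb E\sum_{m\le\mu}p(m)^{-1/2}$.

Any other completed stay, with gain $g$, has weight $1/p(m)\le g/\sqrt{p(\mu)}$. These gains sum to at most $\mu$. At most one stay is not completed. Therefore
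$$\mathbb EL_x\le\mathbb E\Big[\frac{2(\mu+1)}{\sqrt{p(\mu)}}+\frac1{p(\mu)}\Big].$$

*Second bound.* We use the covering argument of the classical rising sun lemma. Fix $\gamma>0$. Let $t_1<t_2<\cdots$ be the positions of $x$, and set $t_i=N+1$ for $i>f_x$. Call occurrence $i$ *sparse* if $t_{i+g}-t_i>g/(2\gamma)$ for some $g\ge1$.

Take the first sparse $i$ together with such a $g$, discard occurrences $i,\dots,i+g-1$, and repeat. The intervals $[t_i,t_{i+g})$ obtained in this way are disjoint. So at most $2\gamma N$ occurrences are sparse.

Suppose a non-sparse occurrence $i$ is admitted in phase $m$, and let $g=\lfloor\gamma/p(m)\rfloor$. The probability of any admission strictly between $t_i$ and $t_{i+g}$ is at most $p(m)g/(2\gamma)\le1/2$. So with probability at least $1/2$, the stay is never completed or has gain at least $g+1>\gamma/p(m)$. Stays of these two kinds have total weight at most $1/p(\mu)+\mu/\gamma$. Hence
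$$\mathbb EL_x\le2\gamma N+\frac{2\,\mathbb E\mu}\gamma+\mathbb E\frac2{p(\mu)}.$$
Optimizing over $\gamma$ finishes the proof. ∎

**Proof of Corollary 4.3.** Under RAP, an arrival of $y$ increases $\hat f_y$ by one in expectation, and no other step increases it. So $\mathbb E\hat f_y\le f_y$ at all times, as observed in [2].

Give rejected arrivals the value zero. Conditioned on the past, an arrival of $y$ has expected value $\hat f_y+1$. Its $j$-th arrival therefore has expected value at most $j$.

By Lemma A.1(b), each value $v\le\mu$ is attained by at least $B/2$ elements of rank greater than $B/2$. Hence
$$\frac B2\cdot\mathbb E\frac{\mu^2}2\le\sum_{i>B/2}f_i^2,$$
that is, $\mathbb E\mu^2\le4\Delta^2$. Theorem 4.1 and Jensen's inequality bound the error by $O(\mathbb E(\mu+1)^{3/2})=O(1+\Delta^{3/2})$.

For tightness, take the three-part stream of Appendix B with $N=B^2$ and $B$ large. It has $\Delta=O(B)$ and error $\Omega(B^{3/2})$. ∎

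## B A matching lower bound

**Proof of Theorem 4.2.** On a fixed stream, the expected weighted error is an average of the expected errors of the elements. So it suffices to bound the latter from above and the former from below. The upper bound follows from Theorem 4.1, because $\mu\le N/B$ and $1/p(\mu)\le N/B+1$ for both policies.

For the lower bound, set
$$H=\Big\lfloor\frac N{20B}\Big\rfloor,\qquad\pi=p(H),\qquad R=\big\lfloor\min\{\sqrt B,\pi^{-1/2}\}\big\rfloor .$$
Then $H\ge N/(40B)\ge\ln(4B)/p(0)$ and $\pi=\Theta(p_*)$. Moreover, $p(m)\in[\pi/4,\pi]$ for $H\le m\le4H$. We must exhibit weighted error $\Omega(HR)$.

If $R<1032$, use $2B$ elements with frequencies as equal as possible. At least $B$ of them end up untracked, which gives weighted error $\Omega(N/B)$.

Otherwise, let $\ell=\lfloor HR/12\rfloor$ and use a stream with three parts:

1. Insert each of $z_1,\dots,z_{B-1}$ in a run of $5H$ copies, and then $2H$ copies of $z_B$.
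2. For $\ell$ rounds, insert $x$ followed by $R$ new elements.
3. Insert $x$ until the stream has length $N$.

Each of the first two parts has length at most $N/4$, so $f_x\ge N/2$.

With probability at least $1-Be^{-p(0)H}\ge3/4$, each $z_i$ is admitted to an empty slot within its first $H$ copies. Condition on any such outcome. Then $B-1$ counters exceed $4H$, and the last lies in $[H,2H]$.

Follow part 2 until the last counter reaches $4H$. Until then, it is the unique minimum and receives every accepted arrival. The expected number of admissions is at most $\pi\ell(R+1)\le2\ell/R$. An arrival of $x$ is a hit only if $x$ was admitted $j\ge1$ rounds earlier and the following $jR$ new elements were rejected. This has probability at most
$$\pi\sum_{j\ge1}e^{-jR\pi/4}\le\frac4R.$$
So the expected number of accepted arrivals is at most $6\ell/R\le H/2$.

By Markov's inequality, with probability at least $3/4$ fewer than $2H$ arrivals are accepted. In that case the last counter stays below $4H$ throughout part 2, and $L_x\ge\ell-2H$. Lemma A.1(c) then gives
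$$f_x-\hat f_x\ge\ell-2H-\frac NB\ge\frac{HR}{12}-43H\ge\frac{HR}{24}.$$
This happens with overall probability at least $9/16$. Since $f_x\ge N/2$, the expected weighted error is $\Omega(HR)$. ∎

## C Analysis on i.i.d. streams

We use a standard form of the Chernoff bound. Let $X_t\in[0,b]$ be an adapted sequence with conditional means $\bar X_t$. For $a>0$, each of the following statements fails with probability at most $e^{-a}$:
$$\forall d:\ \sum_{t\le d}X_t\le2\sum_{t\le d}\bar X_t+ab,\qquad\qquad\forall d:\ \sum_{t\le d}X_t\ge\frac12\sum_{t\le d}\bar X_t-ab.\tag{1}$$
This is Ville's inequality for the supermartingales $\exp\big(\sum(X_t-2\bar X_t)/b\big)$ and $\exp\big(\sum(\bar X_t/2-X_t)/b\big)$.

**Proof intuition.** The minimum counter grows slowly, so most of the time the table contains many recently admitted rare elements. They protect a frequent newcomer, which cannot be evicted until all of their slots have caught up with it. Typically this requires the admission of another fairly frequent element. We charge the eviction to the waiting time for that admission. These waiting times are disjoint, and they lie in periods in which the minimum grows quickly, which make up a small part of the stream. The result is a recurrence between nearby probability scales.

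**Notation.** Let the stream be infinite, let $k=B/2$, and write $p_t=p(\mu_{t-1})$. Elements $x\le k$ are *heavy* and the others are *light*. Throughout, $T$ is a power of two. Define
$$\text{SpaceR:}\quad\rho_T=8\Big(q_k+\frac pk+\frac1T\Big),\quad\lambda_T=\rho_T+\frac1{pT};\qquad\quad\text{RAP:}\quad\rho_T=\lambda_T=8\Big(q_k+\frac1{\sqrt{kT}}+\frac1T\Big).$$
Then $\lambda_T=\Theta(\beta_T)$ and $\lambda_T/2\le\lambda_{2T}\le\lambda_T$.

Let $s_x$ be the first step from which $x$ is tracked forever, or $s_x=\infty$ if there is none. Put
$$w(\lambda,T)=\sum_{x\le k:\ q_x\ge\lambda}q_x\,\mathbf 1[s_x>T],\qquad W(\lambda,T)=\mathbb E\,w(\lambda,T).$$
We will bound $W$ by a multiple of
$$\psi_T(\lambda)=a_T\,(\lambda_T/\lambda)^r,\qquad\text{where } a_T=\min\{1,k\lambda_T\}.$$

### C.1 The minimum counter

**Lemma C.1.** *Let $\mathcal E_T$ be the event that $\mu_t+1\le\rho_Tt$ for all $t\ge T$. Then $\Pr[\mathcal E_T^c]\le e^{-1/\lambda_T}$.*

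**Proof.** By Lemma A.1(b), $k\mu_t$ is at most the number of admissions plus the number of hits on light elements. A step is such a hit with conditional probability at most $2kq_k$.

For SpaceR, apply (1) with $a=pT\ge1/\lambda_T$. It gives $k\mu_t\le2(2kq_k+p)t+pT$ for all $t$, which implies $\mathcal E_T$.

For RAP, let $M=\lceil\sqrt{T/k}\rceil$. The phases below $M$ contain at most $2kM$ admissions. In later phases, the admission probability is at most $1/M$. Apply (1) with $a=T/M\ge1/\lambda_T$. It gives $k\mu_t\le2kM+2(2kq_k+1/M)t+T/M$. For $t\ge T$, this yields $\mu_t+1\le(4q_k+5/\sqrt{kT}+3/T)\,t$. ∎

### C.2 The recurrence

Let $\theta=2^{-r-3}\tau/160$. Call $T$ *regular* if $\theta p(m)\ge\rho_T$ whenever $m+1\le2T\rho_T$.

**Lemma C.2.** *There is a constant $C_1=C_1(\tau,r)$ such that, for regular $T$ and $\lambda\ge32\lambda_T/\theta$,*
$$W(\lambda,2T)\le2^{-r-3}\,W(\lambda,T)+C_1\frac{\lambda_T}\lambda\,W(\lambda/32,T)+C_1\psi_T(\lambda).$$

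**Proof.** We may assume $\lambda\le1$. Let $V=\{x:q_x\ge\lambda\}$ and $F=\{x:q_x\ge\lambda/32\}$. Both sets contain only heavy elements. Let $u_V(t)$ and $u_F(t)$ be the total probability of their members that are untracked just before step $t$. For $t>T$,
$$u_V(t)\le w(\lambda,T),\qquad u_F(t)\le w(\lambda/32,T).\tag{2}$$
For any constant $c>0$, we have $e^{-c/\lambda_T}=O(\lambda_T^{r+1})=O(\psi_T(\lambda))$. We use this to absorb failure probabilities.

**Step 1: an element that is not yet permanent has many misses.** Let $Y$ be the number of misses of elements of $V$ during $(T,2T]$. Fix $x\in V$. By (1), except with probability $e^{-q_xT/4}$, for every $t\ge2T$ the element $x$ arrives at least $q_x(t-T)/2-q_xT/4\ge q_xt/8$ times in $(T,t]$.

Suppose this holds, $\mathcal E_T$ holds, and $s_x>2T$. Let $t\ge2T$ be the first time at which $x$ is untracked. By Lemma A.1(a), at most $\mu_t\le\lambda_Tt$ of its arrivals so far were accepted. None was rejected in $(2T,t]$. So $x$ has at least $(q_x/8-\lambda_T)t\ge q_xT/8$ misses in $(T,2T]$.

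We have $T\ge8/\lambda_T$ and $|V|\lambda_T\le a_T$, so $\sum_{x\in V}q_xe^{-q_xT/4}=O(\psi_T(\lambda))$. Therefore
$$W(\lambda,2T)\le\frac8T\,\mathbb EY+O(\psi_T(\lambda)).\tag{3}$$

**Step 2: most steps are calm.** Call a step $t\in(T,2T]$ *early* if $\mu_{t-1}+1\le2T\rho_T$. On $\mathcal E_T$, all steps in this range are early. Let $J_t=\lceil\theta p_t/\rho_T\rceil$. At early steps, the definition of $\lambda_T$ and regularity give
$$\frac1{p_t}\le2T\lambda_T,\qquad\frac{J_t}{p_t}\le\frac{2\theta}{\rho_T}.\tag{4}$$
A slot is *fresh* if it holds a light element that was admitted in the current phase and has not been hit since. Let $Z_t$ be the number of fresh slots before step $t$. A step is *calm* if it is early and $Z_t\ge J_t$.

Define two indicators, both zero unless step $t$ is early. Let $U_t=1$ if $Z_t<J_t$ and a light element is admitted. Let $D_t=1$ if $Z_t\le J_t$ and a fresh slot is hit.

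Within a phase, $J_t$ is a constant $J$, and no fresh slot is evicted. The quantity $\min\{Z_t,J\}$ rises with each $U_t=1$ and falls only when $D_t=1$. So $\sum U_t\le J+\sum D_t$ within each phase. Divide by $p_t$ and sum over the at most $2T\rho_T$ phases with early steps. By (4),
$$\sum_t\frac{U_t}{p_t}\le4\theta T+\sum_t\frac{D_t}{p_t}.$$

The conditional mean of $D_t/p_t$ is at most $J_tq_k/p_t\le2\theta$. The untracked light elements always have total probability at least $\tau$. So the conditional mean of $U_t/p_t$ is at least $\tau$ at every early step that is not calm.

Apply (1) to both sums with $b=2T\lambda_T$ and $ab=\theta T$. Except with probability $O(\psi_T(\lambda))$, the number $\nu$ of non-calm steps in $(T,2T]$ satisfies $\tau\nu/2-\theta T\le9\theta T$. Thus $\nu\le20\theta T/\tau$.

Let $\mathcal A$ be the total weight of the admissions of elements of $V$ at calm steps. By (2),
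$$\mathbb EY\le\frac{20\theta T}\tau\,W(\lambda,T)+\mathbb E\mathcal A+O(T\psi_T(\lambda)).\tag{5}$$

**Step 3: typical admissions.** Suppose $x\in V$ is admitted at a calm step $s$ in phase $m$. Choose a set $P$ of $J=J_s$ slots that were fresh before this step. They all have counter $m+1$.

Call a later step *active* if it is an admission, or a hit on a slot of $P$ whose occupant is outside $F$. Since $p_s\le J\rho_T/\theta\le J\lambda/32$, a step is active with conditional probability at most $J\lambda/16$.

Let $s'$ be the next step after $s$ that admits an element of $F$. Call the admission at $s$ *typical* if:

1. for all $d$, the element $x$ arrives at least $\lambda d/2-2$ times in $(s,s+d]$;
2. for all $d$, at most $J\lambda d/8+2$ steps in $(s,s+d]$ are active;
3. $s'=\infty$ or $\sum_{s<t\le s'}u_F(t)\ge1/(8p_s)$.

Given the history up to step $s$, each of the first two conditions fails with probability at most $e^{-2}$, by (1). For the third, step $t$ admits an element of $F$ with conditional probability at most $p_su_F(t)$. So the expected number of such admissions while the running sum is below $1/(8p_s)$ is at most $1/8$.

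The admission is therefore typical with conditional probability at least $1/2$. Hence $\mathbb E\mathcal A$ is at most twice the expected weight of the typical admissions. We divide these into three cases.

**Case 1: the stay is never completed.** Then $s_x=s>T$. There are at most $w(\lambda,T)/\lambda$ such admissions. By (4), their expected weight is at most $2T(\lambda_T/\lambda)W(\lambda,T)$.

**Case 2: the stay is completed with gain at most 6.** Condition on the stream. For each $x\in V$ and each $m$ with $m+1\le2T\rho_T$, apply Lemma A.2 at the first time $t\ge T$ at which $\mu_t=m$ and $x$ is untracked. Such a time exists only if $s_x>T$. The expected weight is thus at most
$$12T\rho_T\sum_{x\in V}\Pr[s_x>T]\le12T\frac{\lambda_T}\lambda W(\lambda,T).$$

**Case 3: the stay is completed with gain $g>6$.** Let $s+d$ be the step that evicts $x$. Condition 1 gives $d\le2(g+1)/\lambda\le4g/\lambda$.

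We claim that $s'<s+d$. Otherwise, the slots of $P$ hold elements outside $F$ until the eviction, by which time all their counters have reached $m+g$. Condition 2 then gives $J(g-1)\le Jg/2+2$, contradicting $g>6$.

So $(s,s']$ is contained in the interval $I_s=[s,s+d-1]$. During the $d$ steps of $I_s$, the minimum counter grows by $g\ge\lambda d/4$. On $\mathcal E_T$ we have $\lambda d/4\le\lambda_T(s+d)$, which gives $d\le s$ and $I_s\subseteq(T,4T]$.

A minimal subfamily of the intervals $I_s$ with the same union covers each step at most twice. On $\mathcal E_T$, the union therefore contains at most $8\mu_{4T}/\lambda\le32T\lambda_T/\lambda$ steps.

The intervals $(s,s']$ are disjoint, because each lies between consecutive admissions from $F$. By condition 3 and (2), the total weight in this case is, on $\mathcal E_T$, at most
$$8\sum_{t\in\bigcup_sI_s}u_F(t)\le256\,T\,\frac{\lambda_T}\lambda\,w(\lambda/32,T).$$

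It remains to treat $\mathcal E_T^c$. The variable $\mathcal A$ is a sum of $T$ terms in $[0,2T\lambda_T]$ with conditional means at most one, so $\mathbb E\mathcal A^2\le3T^2$. By Cauchy–Schwarz and Lemma C.1, $\mathbb E[\mathcal A\,\mathbf 1_{\mathcal E_T^c}]=O(T\psi_T(\lambda))$.

Together, the three cases give
$$\mathbb E\mathcal A=O\Big(T\frac{\lambda_T}\lambda W(\lambda/32,T)+T\psi_T(\lambda)\Big).$$
Substituting into (5) and (3) proves the lemma, since $160\theta/\tau=2^{-r-3}$. ∎

**Lemma C.3.** *Under the assumptions of Theorem 5.1, $W(\lambda,T)=O(\psi_T(\lambda))$ for all $\lambda>0$ and all powers of two $T$.*

**Proof.** Let $C_0=1152/\theta$ and take $C=2C_0$ in the theorem. For SpaceR, every $T\ge C_0/p$ is regular, because then $\rho_T\le24p/C_0$. For RAP, every $T$ with $C_0\le T\le1/(C_0q_k^2)$ is regular, because then $2T\rho_T^2\le384(Tq_k^2+1/k+1/T)\le\theta$.

Choose a large constant $K\ge64/\theta$, and then a large constant $A\ge K^{r+1}$. We prove by induction that
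$$W(\lambda,T)\le A\psi_T(\lambda)\qquad\text{for all }\lambda\ge K\lambda_T.\tag{6}$$
The heavy elements with probability below $K\lambda_T$ have total probability at most $Ka_T$. Hence (6) implies $W(\lambda,T)\le(A+K^{r+1})\psi_T(\lambda)\le2A\psi_T(\lambda)$ for every $\lambda>0$.

For the base case, let $T\le2C_0/p(0)$. Then $\lambda_T\ge1/(2C_0)$, so (6) holds for large $A$, because $W\le1$ and $W=0$ for $\lambda>1$.

Suppose (6) holds for a regular $T$, and let $\lambda\ge K\lambda_{2T}\ge K\lambda_T/2$. By Lemma C.2,
$$W(\lambda,2T)\le\Big(2^{-r-2}A+\frac{4\cdot32^rC_1}KA+C_1\Big)\psi_T(\lambda)\le2^{-r-1}A\,\psi_T(\lambda)\le A\psi_{2T}(\lambda).$$

This covers all $T$ for SpaceR. For RAP, it covers all $T$ up to and including the first power of two above $1/(C_0q_k^2)$. From then on $8q_k\le\lambda_T\le24q_k$, since $q_k\le1/k\le1/C_0$. As $W$ is nonincreasing in $T$, the bound extends to all larger $T$. ∎

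### C.3 Proof of Theorem 5.1

For item 1, round $T$ down to a power of two. The expected count is at most $\min\{k,W(\lambda,T)/\lambda\}$, and Lemma C.3 gives the claim.

For item 2, let $e_x=|\hat f_x-f_x|$ at time $N$, and let $\Sigma=\sum_{T\le N}T\lambda_Ta_T$, summed over powers of two. Note that $\Sigma\ge1$ and $\Pr[\mathcal E_T^c]=O(\lambda_Ta_T)$. We first bound $\sum_xq_x\mathbb Ee_x$.

**Heavy elements.** Let $\sigma_x=\min\{s_x,N\}$. Lemma A.1(c) gives $e_x\le L_x+\mu_{\sigma_x}$. The element $x$ is untracked before at most $\sigma_x$ of the first $N$ steps, so $\mathbb EL_x\le q_x\mathbb E\sigma_x$.

Split according to the interval $(T,2T]$ containing $\sigma_x$, and use $\mu_{2T}\le2T(\lambda_T+\mathbf 1_{\mathcal E_T^c})$. This gives
$$\sum_{x\le k}q_x\mathbb Ee_x\le2+\sum_{T<N}2T\Big(\Pr[\mathcal E_T^c]+\sum_{x\le k}q_x(q_x+\lambda_T)\Pr[s_x>T]\Big).$$
In the inner sum, the elements with $q_x<\lambda_T$ contribute at most $2\lambda_Ta_T$. For $j\ge0$, those with $2^j\lambda_T\le q_x<2^{j+1}\lambda_T$ contribute at most $2^{j+2}\lambda_TW(2^j\lambda_T,T)=O(2^{-j}\lambda_Ta_T)$. The total is $O(\Sigma)$.

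**Light elements.** Every element satisfies $e_x\le f_x+\mu\,\mathbf 1[x\text{ is tracked}]$. Hence
$$\sum_{x>k}q_x\mathbb Ee_x\le\mathrm{TA}+\min\{1,Bq_k\}\,\mathbb E\mu .$$
Lemma C.1, applied to the largest power of two $T\le N$, shows that the last term is $O(\Sigma)$. Since $B\mu/N\le1$, it also shows that $\mathbb E[B\mu^2/N]=O(\Sigma)$.

**From probabilities to frequencies.** Let $d_x=\max\{0,f_x-2Nq_x\}$. Then $f_xe_x\le2Nq_xe_x+d_xe_x$. If $d_x>0$, then $f_x\le2(f_x-Nq_x)$. Therefore
$$d_xe_x\le3(f_x-Nq_x)^2+\mu^2\,\mathbf 1[x\text{ is tracked}].$$
Since $\operatorname{Var}f_x\le Nq_x$,
$$\mathbb E[\textit{Weighted Error}]\le2\sum_xq_x\mathbb Ee_x+3+\mathbb E\frac{B\mu^2}N=O(\mathrm{TA}+\Sigma).$$

Finally, $\lambda_Ta_T=\min\{\lambda_T,k\lambda_T^2\}$. For RAP, this gives $T\lambda_Ta_T=O(Tkq_k^2+1)$. For SpaceR, it gives
$$T\lambda_Ta_T=O\Big(Tkq_k^2+\frac{Tp^2}k+\min\Big\{\frac1p,\frac k{p^2T}\Big\}\Big).$$
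Summing over the powers of two $T\le N$ and using $Nkq_k^2\le2\,\mathrm{TA}$ proves both bounds. ∎

### C.4 Proof of Proposition 5.2

Suppose $x\in S$ is admitted at some step. If this stay is still running $d$ steps later with gain $g$, then those $d$ steps lie in at most $g+1$ phases. They therefore contain at most $B(g+1)$ admissions.

Each step is an admission with conditional probability at least $\tau p$. Let $a=\tau pd/(8B)-2$, and suppose $a>0$. By (1), except with probability $2e^{-a}$, the $d$ steps contain at least $\tau pd/2-a$ admissions and at most $2q_xd+a$ arrivals of $x$. The stay cannot then be running, since
$$B(2q_xd+a+2)\le\Big(\frac1{150}+\frac18\Big)\tau pd<\frac{\tau pd}2-a .$$
So for every $d\ge0$, the stay survives $d$ steps with conditional probability at most $2e^{2-\tau pd/(8B)}$.

Each step admits $x$ with probability at most $pq_x$. At any given time, $x$ is therefore tracked with probability at most
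$$pq_x\sum_{d\ge0}2e^{2-\tau pd/(8B)}\le\frac{134Bq_x}\tau\le\frac12 .$$
An untracked element contributes $f_x^2/N$ to the weighted error, and $f_x/N\to q_x$ in probability. Summing over $x\in S$ proves the second claim. ∎
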